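# The weakest signals for distribution-free simultaneous tests of means in very high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Kosorok test $m$ means, each from $n$ replicates, by thresholding $t$-statistics. They need only a fourth moment, but they also need standardized effects of order at least $n^{-1/2}$. We determine how far the second requirement can be relaxed while false discoveries remain controlled for all independent errors with bounded fourth moments, whose laws may differ between tests. When a fixed proportion of the hypotheses is false, no such procedure has non-trivial power at effects of order $o(n^{-1/2}m^{-1/4})$, whatever the true error law. A single procedure, which knows neither the error law nor the effects, attains this bound, including the exact limiting probability of discovering nearly all signals. Attainment assumes that $m\ge n\log^2n$, that the errors in fact share a density satisfying a mild Hellinger condition, and that the effects would be well resolved if this density were known. For independent states and exponential or uniform errors, the critical effect size is $\max(n^{-1},n^{-1/2}m^{-1/4})$.

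## 1. Introduction

Studies in genomics and imaging often measure a very large number $m$ of features on a moderate number $n$ of subjects, and ask which features have non-zero mean. Suppose that a procedure makes $R$ rejections, of which $V$ are false and $S$ are correct. The false discovery proportion is $\mathrm{FDP}=V/\max(R,1)$. Common error criteria are the false discovery rate $\mathrm{FDR}=E(\mathrm{FDP})$ [2], the tail probability $\mathrm{FDTP}=P(\mathrm{FDP}\ge\alpha)$ and $k\text{-FWER}=P(V\ge k)$ [12].

Exact $p$-values are seldom available, since the error distributions are unknown. Fan, Hall and Yao [8] studied how many $t$-tests can be calibrated by normal or bootstrap approximations. Cao and Kosorok [5] proposed critical values for all three criteria under a fourth moment condition. Liu and Shao [14] located the phase transition of the normal calibration and introduced a regularized bootstrap. Zou, Ren, Guo and Li [18] improved the calibration by sample splitting.

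These methods rest on Studentized means, so they cannot resolve standardized effects much below $n^{-1/2}$. In [5], this appears as the separation condition of Theorem 2.1. For a single hypothesis the restriction is unavoidable, because the $t$-test is asymptotically optimal in the nonparametric model [15]. If the error density is known and has a jump, however, shifts of order $1/n$ can be resolved [9]. This raises a question: can a procedure learn such features from many tests, and exploit them, without giving up its guarantee under a fourth moment bound?

To illustrate, take centered exponential errors, for which the simulations in [5] showed the poorest calibration among the laws with finite variance. Let $m=n^{3/2}$. Thresholding $t$-statistics requires effects of order $n^{-1/2}$, and knowledge of the density reduces this to $n^{-1}$. We show that the limit for distribution-free procedures is $n^{-7/8}$. At effect size $n^{-0.95}$, nearly all signals can still be identified from the data, yet no valid procedure can report them with more than trivial probability.

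The closest earlier result that we know is due to Brennan, Korlakai Vinayak and Jamieson [4]. For a two-point normal mixture with small shift $\theta$, they show that estimating the non-null proportion within a constant factor takes of order $\theta^{-4}$ observations; see also [6]. Our lower bound uses their device of moving some effects to zero and enlarging the others. The same fourth root governs honest confidence balls [13]. These works concern normal errors, for which an individual effect this weak cannot be identified from its own observations. Adaptation to non-regular errors in a single symmetric sample is studied in [7, 11], and error shape is learned across units, for estimation, in [10]. Roquain and Verzelen [16] ask when an oracle can be imitated under an unknown common null law, without replicates.

This paper makes three contributions.

1. We bound the power of every valid procedure, for every error law and every dependence among the hidden states.
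2. We construct an adaptive procedure that attains the bound exactly, under the conditions of Theorem 2.2.
3. For independent states and effects at the known-density limit, we show that a valid procedure tuned to the true model can match the oracle's power, provided that the effects are much larger than $n^{-1/2}m^{-1/4}$.

Section 2 contains the framework, the results and the procedure. Section 3 gives examples and Section 4 a discussion. Proofs are in the Appendix.

## 2. One-sample tests

We first define validity and power. We then state the bound and its attainment, describe the procedure, and treat independent states.

### 2.1. Basic framework

We observe
$$X_{ij}=\mu_i+\epsilon_{ij},\qquad 1\le i\le m,\quad 1\le j\le n,$$
and test the hypotheses $\mu_i=0$. A *configuration* consists of arbitrary means $\mu_i$ and laws $F_i$ with mean zero and fourth moment at most $K$. The errors $\epsilon_{ij}\sim F_i$ are independent. A procedure is a possibly randomized rule that returns a rejection set $\mathcal R$.

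Limits are taken as $m\to\infty$ and $n=n(m)\to\infty$. Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$, and put $z_\gamma=\Phi^{-1}(1-\gamma)$. A procedure is *FDTP-valid* if
$$\limsup_{m\to\infty}\ \sup_{\text{configurations}}P(\mathrm{FDP}\ge\alpha)\le\gamma .$$
Validity for FDR and $k$-FWER is defined in the same way.

Power is evaluated in the following *working model*. The errors have a common fixed law $F$, with variance $\sigma^2>0$ and fourth moment less than $K$. The means are
$$\mu_i=aH_i\xi_i,\qquad 0<a=a_m\to0 .$$
The hidden states $H_i\in\{0,1\}$ may be arbitrarily dependent, provided that $m_1=\sum H_i$ satisfies $m_1/m\to\pi_1\in(0,1)$ in probability. The $\xi_i$ are i.i.d. from a fixed law $G$ on $[-1,1]$ with $G\{0\}=0$. The states, the $\xi_i$ and the errors are mutually independent. Put
$$\theta=\sqrt n\,a/\sigma,\qquad \mathrm{NDR}=E\{S/\max(m_1,1)\}.$$
As in [5], NDR measures power. Rejecting everything with probability $\gamma$ is valid, so power $\gamma$ is trivial.

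For $\lambda>0$ and real $x$, let $p_\lambda(x)$ be the root in $(0,1]$ of
$$x^4p=\lambda(1-p)^3. \tag{2.1}$$
For $x\ne0$, this root increases continuously from 0 to 1 with $\lambda$. Define $\lambda_0$ and $\Psi$ by
$$\int p_{\lambda_0}\,dG=\alpha,\qquad \Psi=\lambda_0\int p_{\lambda_0}(1-p_{\lambda_0})\,dG .$$
If all effects have the same size, $|\xi_i|=1$, then $\Psi=\alpha^2/(1-\alpha)^2$.

### 2.2. Main results

**Theorem 2.1.** *Consider any working model.*

(i) *If $\theta^2\sqrt m\to\tau\in[0,\infty)$, then every FDTP-valid procedure satisfies*
$$\lim_{\eta\downarrow0}\limsup_{m\to\infty}P\{S\ge(1-\eta)m_1\}\le\Phi\big(\tau\sqrt{\pi_1\Psi/2}-z_\gamma\big) \tag{2.2}$$
*and*
$$\limsup_{m\to\infty}\mathrm{NDR}\le\Phi\Big(\frac{\tau\alpha}{1-\alpha}\sqrt{\pi_1E\xi_1^4/2}-z_\gamma\Big). \tag{2.3}$$

(ii) *If $\theta^2\sqrt m\to0$, then every FDR-valid procedure has $\limsup\mathrm{NDR}\le\gamma$.*

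(iii) *If $\theta\to0$ and $k$ is fixed, then every $k$-FWER-valid procedure has $\limsup\mathrm{NDR}\le\gamma$.*

The theorem applies even to procedures designed with full knowledge of the working model.

For attainment, suppose that $F$ has a density $f$, and let
$$\rho(u)=\int\big(\sqrt{f(x-u)}-\sqrt{f(x)}\big)^2dx .$$
We assume that, for some unknown $C_0,\beta>0$,
$$\rho(u)\le C_0(u/v)^\beta\rho(v),\qquad 0<u\le v\le1. \tag{2.4}$$
This holds whenever $\rho(u)$ is of order $u^\beta$ or $u^2\log(1/u)$ near zero. It covers finite Fisher information, jumps and the usual power singularities [9]. It requires neither symmetry nor unimodality.

The procedure of Section 2.3 depends only on $\alpha$, $\gamma$ and a sequence $\omega=\omega_m\to\infty$ with $\omega\le\log\min(m,n)$. This sequence may grow arbitrarily slowly.

**Theorem 2.2.**

(i) *The procedure is FDTP-valid for every $K$. For large $m$, its FDTP is at most $\gamma+Cm^{-1/8}$ at every configuration, where $C$ is an absolute constant.*

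(ii) *In the working model, assume (2.4), $m\ge n\log^2n$, $n\rho(a)\ge\omega^3$ and $\theta^2\sqrt m\to\tau\in(0,\infty]$. Then $\mathrm{FDP}\to0$ in probability and, for every $\eta\in(0,1)$,*
$$\lim P\{S\ge(1-\eta)m_1\}=\lim\mathrm{NDR}=\Phi\big(\tau\sqrt{\pi_1\Psi/2}-z_\gamma\big).$$
*If $f$ is supplied to the procedure, then (i) still holds and the condition $m\ge n\log^2n$ can be dropped.*

Under these conditions, (2.2) is therefore exact for every $G$, and (2.3) is exact when $|\xi_i|=1$.

**Remark 2.1.** Running the procedure with both $\alpha$ and $\gamma$ replaced by $\gamma/2$ makes it FDR-valid, and its power still tends to one when $\tau=\infty$. The order $n^{-1/2}m^{-1/4}$ is thus sharp for FDR as well. By Theorem 2.1(iii), $k$-FWER with fixed $k$ permits no improvement on $n^{-1/2}$.

**Remark 2.2.** If $\theta\to0$, the $t$-statistics $T_i$ are asymptotically standard normal in both states. By uniform convergence of empirical distribution functions, a rule $\{i:|T_i|\ge \hat t\}$ that rejects a non-vanishing fraction of the hypotheses has $\mathrm{FDP}=1-\pi_1+o_P(1)$. When $\pi_1<1-\alpha$, as assumed in [5], no valid choice of critical value has non-trivial power.

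### 2.3. Estimating and certifying the hidden states

The first $n_0=\lceil n/\omega\rceil$ columns serve to propose a set of signals. The other $N=n-n_0$ columns serve to test this proposal. Write $[x]_B=\max\{-B,\min(x,B)\}$ and $\zeta=1/\log\omega$.

**Step 1: fit a common density and $m$ shifts.** We use Birgé's selection by pairwise tests [3], with a test function from [1]. For densities $g_0,g_1$, put
$$\varphi_{g_0,g_1}=\frac{\sqrt{g_1}-\sqrt{g_0}}{\sqrt{g_1}+\sqrt{g_0}},\qquad 0/0=0 .$$
For $l\ge1$, consider the densities on $[-\lceil n^{1/4}\rceil,\lceil n^{1/4}\rceil]$ that are constant on dyadic cells of length $2^{-l}$. Let $\mathcal G_l$ be an $n^{-1/2}$-net of this set for the distance $\|\sqrt{g_0}-\sqrt{g_1}\|_2$. The volume bound allows
$$\log|\mathcal G_l|\le 2^{l+1}\lceil n^{1/4}\rceil\log(3\sqrt n).$$
If $f$ is supplied, take $\mathcal G_l=\{f\}$ instead.

A *candidate* $t$ consists of a level $l$, a density $g\in\mathcal G_l$ and shifts $u_1,\dots,u_m\in2^{-l}\mathbb Z$. Put $t_i=g(\cdot-u_i)$ and
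$$\Delta(t)=l+\log|\mathcal G_l|+2\sum_i\{1+\log(1+2^l|u_i|)\},\qquad D^2(t,t')=n_0\sum_i\big\|\sqrt{t_i}-\sqrt{t_i'}\big\|_2^2 .$$
Then $\sum_te^{-\Delta(t)}\le1$. Say that $t'$ *beats* $t$ if
$$\frac1{32}\sum_i\sum_{j\le n_0}\varphi_{t_i,t'_i}(X_{ij})\ge\Delta(t')-\Delta(t).$$
Let $\mathrm{crit}(t)=\sup\{D(t,t'):t'\text{ beats }t\}$. Let $\hat t$ be the first candidate, in a fixed enumeration, whose criterion is within 1 of the infimum. Denote its shifts by $\tilde\mu_i$.

**Step 2: center and select.** Let $M$ be a median of the $\tilde\mu_i$, and let $\hat a$ be the $\lceil\zeta m\rceil$th largest of the $|\tilde\mu_i-M|$. Put
$$\check\mu_i=[\tilde\mu_i-M]_{\hat a/\zeta},\qquad \hat\mu_i=\check\mu_i-\frac1m\sum_{i'}\check\mu_{i'}+\frac1{mn_0}\sum_{i'}\sum_{j\le n_0}X_{i'j},$$
and select $\mathcal A=\{i:|\hat\mu_i|>\zeta\hat a\}$. If $\mathcal A$ is empty, reject nothing.

**Step 3: certify.** Solve $\sum_{i\in\mathcal A}p_{\hat\lambda}(\hat\mu_i)=\alpha|\mathcal A|$ for $\hat\lambda$. For $i\in\mathcal A$, put
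$$b_i=\frac{1-p_{\hat\lambda}(\hat\mu_i)}{\hat\mu_i},\qquad U_i=\frac1{N(N-1)}\sum_{\substack{j,j'>n_0\\ j\ne j'}}(1-b_iX_{ij})(1-b_iX_{ij'}).$$
Let $\Lambda=(1+\max_{\mathcal A} b_i^2/N)\log m$ and $Y_i=[U_i]_{\Lambda m^{1/4}}-\alpha$. Reject all hypotheses in $\mathcal A$ if
$$\sum_{i\in\mathcal A}Y_i\le-z_\gamma\Big(\sum_{i\in\mathcal A}Y_i^2\Big)^{1/2}-\Lambda m^{7/16}, \tag{2.5}$$
and reject nothing otherwise.

At every configuration, the conditional mean of $U_i$ is $(1-b_i\mu_i)^2$. This is non-negative and equals one for a true null. Hence $\sum U_i$ is unbiased for an upper bound on the number of nulls in $\mathcal A$, however poor the fit in Step 1 may be.

**Theorem 2.3.** *In the working model, assume (2.4) and, for large $m$,*
$$n\rho(a)\ge\omega^3,\qquad a\sqrt{mn}\ge\omega,\qquad ma\ge n^{1/4}\log n. \tag{2.6}$$
*Then all but $o_P(m)$ indices satisfy both $|\hat\mu_i-\mu_i|\le\zeta^2a$ and $1_{\{i\in\mathcal A\}}=H_i$. The last condition in (2.6) is unnecessary if $f$ is supplied.*

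**Remark 2.3.** Conditions (2.6) can hold while $\theta^2\sqrt m\to0$, as in the example of Section 1. In that range the states are consistently estimated, but Theorem 2.1 forbids non-trivial power. The obstacle is that slightly different error laws in different rows could make many of the selected means exactly zero.

### 2.4. Oracle power under independence

Now let the $H_i$ be i.i.d. For $0<\alpha'<\alpha$, define
$$\Omega_m(\alpha')=\sup\big\{E(\phi\mid H_1=1):\ E\{(1-H_1)\phi\}\le\alpha'E\phi\big\},$$
where $\phi$ ranges over $[0,1]$-valued functions of the first row. This is the power of the oracle of Sun and Cai [17], which knows the working model and controls the marginal FDR at level $\alpha'$ in that model only.

**Theorem 2.4.** *Consider a working model with i.i.d. states that satisfies (2.4).*

(i) *If $n\rho(a)\to0$ and $\pi_1<1-\alpha$, then every FDTP-valid procedure has $\limsup\mathrm{NDR}\le\gamma$.*

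(ii) *Suppose that $n\rho(a)$ is bounded away from zero and infinity and that $\theta^2\sqrt m\to\infty$. For each $\alpha'<\alpha$ there is a procedure, depending on the working model, whose FDTP is at most $\gamma$ at every configuration and for which*
$$\liminf_{m\to\infty}\{\mathrm{NDR}-\Omega_m(\alpha')\}\ge0 .$$

Let $a_n^\circ$ be the smallest positive solution of $n\rho(u)=1$. By (2.4), $n\rho(a)$ tends to zero or infinity when $a/a_n^\circ$ does. Theorems 2.1, 2.2 and 2.4(i) therefore give the whole boundary.

**Corollary 2.1.** *Assume i.i.d. states, $\pi_1<1-\alpha$ and (2.4), and put*
$$a^*=\max\big(a_n^\circ,\ n^{-1/2}m^{-1/4}\big).$$
*If $a/a^*\to0$, then every FDTP-valid procedure has $\limsup\mathrm{NDR}\le\gamma$. If $a/a^*\to\infty$ and $\omega$ grows slowly enough, then the procedure of Section 2.3 has $\mathrm{NDR}\to1$, provided that $m\ge n\log^2n$ or that $f$ is supplied.*

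## 3. Examples

Table 1 evaluates the boundary for some centered error laws, using the standard orders of $\rho$ [9]. In every row, thresholded $t$-statistics require effects of order at least $n^{-1/2}$.

**Table 1.** Known-density limits, and the number of tests needed to reach them with distribution-free validity.

| Error law | Order of $\rho(u)$ | Order of $a_n^\circ$ | Theorem 2.4(ii) applies when |
|---|---|---|---|
| Normal, $t(10)$, Laplace | $u^2$ | $n^{-1/2}$ | $m\to\infty$ |
| Triangular, gamma with shape 2 | $u^2\log(1/u)$ | $(n\log n)^{-1/2}$ | $m\gg\log^2n$ |
| Exponential, uniform | $u$ | $n^{-1}$ | $m\gg n^2$ |
| $\chi^2_1$ | $u^{1/2}$ | $n^{-2}$ | $m\gg n^6$ |

If $m$ is of smaller order than the entry in one of the last three rows, then Theorem 2.1 leaves only trivial power at $a\asymp a_n^\circ$.

For a concrete power curve, take exponential errors, effects $\pm a$ and $m=n^c$ with $1<c<2$. When $a\asymp n^{-1/2}m^{-1/4}$, the largest power of an FDTP-valid procedure is
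$$\Phi\Big(\frac{\alpha}{1-\alpha}\,\frac{na^2}{\sigma^2}\sqrt{\frac{\pi_1m}{2}}-z_\gamma\Big)+o(1).$$
With $\alpha=0.1$ and $\gamma=0.05$, the leading term equals one half at $\theta\approx4.6(\pi_1m)^{-1/4}$.

## 4. Concluding remarks and discussion

Under FDTP or FDR control, the separation condition of [5] can be relaxed by a factor of order $m^{1/4}$ for sufficiently non-regular errors. No error law and no dependence among the states permits more.

The procedure is a theoretical construction. Step 1 is not computationally efficient, and the constants in Step 3 were chosen for ease of proof. Validity allows a different error law in each row, whereas our power statements assume a common law, including a common scale. We have not settled whether the condition $m\ge n\log^2n$ can be weakened, or whether Theorem 2.4(ii) can be made adaptive. The two-sample problem and the sparse case $\pi_1\to0$ also remain to be studied.

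## Appendix: Proofs of main results

Constants $c,C>0$ do not depend on $m$ or $n$ and may change from line to line.

### A.1. Preliminary lemmas

Let $e_r$ denote the $r$th elementary symmetric polynomial.

**Lemma A.1.** *If $Z_1,\dots,Z_n$ are independent and centered with $\|Z_j\|_4\le b$, then $\|e_r(Z)\|_4\le(Cb)^r\binom nr^{1/2}$ for an absolute constant $C$.*

*Proof.* The sum $e_r(Z)=\sum_jZ_je_{r-1}(Z_1,\dots,Z_{j-1})$ has martingale differences as its terms. The inequalities of Burkholder and Minkowski give
$$\|e_r(Z)\|_4^2\le C^2b^2\sum_j\|e_{r-1}(Z_1,\dots,Z_{j-1})\|_4^2 .$$
Now use induction and $\sum_{j\le n}\binom{j-1}{r-1}=\binom nr$. ∎

**Lemma A.2.** *Under (2.4), for $a,x\in(0,1]$,*
$$\sup_{|v|\le2xa}\rho(v)\le Cx^\beta\rho(a),\qquad\inf_{|v|\ge xa}\rho(v)\ge cx^2\rho(a).$$

*Proof.* The function $\sqrt\rho$ is even and subadditive. So $\rho(v)\le4\rho(v/2)$, and (2.4) gives the first bound.

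Let $j=\lceil1/x\rceil$. For $xa\le|v|\le1$, we have $C_0\rho(v)\ge\rho(a/j)\ge\rho(a)/j^2$. On $|v|\ge1$, the function $\rho$ is continuous and positive and tends to 2, so it is bounded below. ∎

**Lemma A.3.** *Let $g_0,g_1,g$ be densities. Put $\varphi=\varphi_{g_0,g_1}$, $d=\|\sqrt{g_1}-\sqrt{g_0}\|_2$ and $r=\|\sqrt g-\sqrt{g_0}\|_2$. Then*
$$\int(g_1-g_0)\varphi=d^2,\qquad-\tfrac34d^2\le\int g_0\varphi\le-\tfrac14d^2,\qquad\int g\varphi^2\le(d+r)^2. \tag{A.1}$$
*Moreover, suppose that the rows have true densities $s=(s_i)$. Then, for every candidate $t$ and every $y>0$,*
$$P\{D(\hat t,t)>y+1\}\le\exp\{D^2(s,t)+\Delta(t)-y^2/512\}. \tag{A.2}$$

*Proof.* The first identity is immediate. Since $2(g_0+g_1)=(\sqrt{g_1}+\sqrt{g_0})^2+(\sqrt{g_1}-\sqrt{g_0})^2$ and $\int(g_1-g_0)=0$, we have $|\int(g_0+g_1)\varphi|\le d^2/2$. This gives the second assertion. The third follows from $|\varphi|\le1$ and $\|\sqrt{g_0}\varphi\|_2\le d$.

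Expanding $\sqrt g$ around $\sqrt{g_0}$ yields
$$\int g\varphi\le-d^2/4+2rd+r^2\le-d^2/8+9r^2 .$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\int ge^{\varphi/32}\le\exp(r^2-d^2/512)$. By independence and Markov's inequality,
$$P(t'\text{ beats }t)\le\exp\{\Delta(t)-\Delta(t')+D^2(s,t)-D^2(t,t')/512\}.$$
Summing over $t'$ with $D(t,t')>y$ bounds $P\{\mathrm{crit}(t)>y\}$ by the right side of (A.2). Of any two candidates, at least one beats the other. Hence $D(\hat t,t)\le\max\{\mathrm{crit}(t),\mathrm{crit}(\hat t)\}\le\mathrm{crit}(t)+1$. ∎

**Lemma A.4.** *Let $\Lambda\ge1$ and $1\le|\mathcal A|\le m$. Let $U_i$, $i\in\mathcal A$, be independent, with means $q_i\ge0$ and $\|U_i-q_i\|_4\le\Lambda+q_i/6$. Suppose that at least $\alpha|\mathcal A|$ of the $q_i$ equal one. Then, for $m\ge m_0(\gamma)$, the event (2.5) has probability at most $\gamma+Cm^{-1/8}$, with $C$ absolute.*

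*Proof.* Put $B=m^{1/4}\ge2$, $u=U_i/\Lambda$ and $q=q_i/\Lambda$. Then $E|u-q|^4\le8(1+q^4/6^4)$.

If $q\le B/2$, then $(u-B)_+\le8|u-q|^4/B^3$, so
$$E[u]_B\ge q-64(1+q^4/6^4)/B^3 .$$
This is at least $-64/B^3$. When $q\le1$, it is at least $q-65/B^3$.

If $q>B/2$, then $P(u<B/4)\le P(|u-q|>q/2)\le2048/B^4+1/10$. Therefore
$$E[u]_B\ge B/4-(5B/4)P(u<B/4)\ge-2560/B^3 .$$

Let $y_i=Y_i/\Lambda$. The bounds above and the assumption on the $q_i$ give $\sum Ey_i\ge-2560m^{1/4}$. Also $|y_i|\le2B$.

Put $w^2=\sum Ey_i^2$ and $v^2=\sum\operatorname{var}(y_i)\le w^2$. Since $\operatorname{var}(\sum y_i^2)\le4B^2w^2$, Chebyshev's inequality shows that $(\sum y_i^2)^{1/2}\ge w-m^{3/8}$, except on an event of probability at most $4m^{-1/4}$. Outside that event, and for $m\ge m_0(\gamma)$, (2.5) implies
$$\sum(y_i-Ey_i)\le-z_\gamma v-m^{7/16}/2 .$$
If $v\le m^{3/8}$, this has probability at most $4m^{-1/8}$ by Chebyshev's inequality. Otherwise, the Berry–Esseen theorem bounds its probability by $\gamma+CB/v\le\gamma+Cm^{-1/8}$. ∎

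### A.2. Proof of Theorem 2.1

In all three parts, $\theta\to0$.

*A competing model.* Choose a bounded function $\chi$ with $\int\chi\,dF=0$ and $\int x\chi(x)\,dF(x)=1$, and put $J=\int\chi^2dF$. Centering and rescaling $[x]_B$, for large $B$, makes $\sigma^2J$ arbitrarily close to one.

Let $p:[-1,1]\to[0,1-\delta]$ be measurable, with $\delta>0$ fixed, and put $\bar p=\int p\,dG$. Draw $(H,\xi)$ as in the working model. For each $i$ with $H_i=1$, independently set
$$h_i=\begin{cases}-\xi_i&\text{with probability }p(\xi_i),\\ \xi_i\,p(\xi_i)/\{1-p(\xi_i)\}&\text{otherwise.}\end{cases}$$
Draw the variables $X_{ij}-a\xi_i$, $j\le n$, independently from $\{1+ah_i\chi(x)\}F(dx)$. Rows with $H_i=0$ are unchanged. Call the resulting law $Q$, and write $P$ for the working model.

A modified row has mean $a(\xi_i+h_i)$, which vanishes exactly in the first case above. Since $ah_i\to0$ uniformly, for large $m$ the modified laws are probability measures with central fourth moments at most $K$. Thus $Q$ is a mixture of configurations, and validity applies to it. Under $Q$, we continue to write $S=\sum_{i\in\mathcal R}H_i$, while $V$ counts rejected rows whose actual mean is zero.

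*The likelihood ratio.* For $(H,\xi,X)$, the ratio $dQ/dP$ is $L=\prod_{H_i=1}L_i$, where
$$L_i=1+\sum_{r=2}^na^rE(h_i^r\mid\xi_i)\,e_r(\chi_{i1},\dots,\chi_{in}),\qquad\chi_{ij}=\chi(X_{ij}-a\xi_i).$$
The linear term is absent because $E(h_i\mid\xi_i)=0$. We have $E(|h_i|^r\mid\xi_i)\le C^rp(\xi_i)$ and $E(h_i^2\mid\xi_i)=v(\xi_i)$, where $v(x)=x^2p(x)/\{1-p(x)\}$. Lemma A.1 and the orthogonality of the $e_r$ give, under $P$ and conditionally on $\xi_i$,
$$\|L_i-1\|_4\le Cp(\xi_i)\theta^2,\qquad E(L_i-1)^2=\tfrac12\theta^4(\sigma^2J)^2v(\xi_i)^2+o(\theta^4). \tag{A.3}$$

Let $p$ be fixed and $\theta^2\sqrt m\to\tau$, and define $\kappa\ge0$ by
$$\kappa^2=\tfrac12\tau^2\pi_1(\sigma^2J)^2\int v^2dG .$$
Condition on $H$. By (A.3) and Lyapunov's theorem, $\sum(L_i-1)\Rightarrow N(0,\kappa^2)$. Also $\sum(L_i-1)^2\to\kappa^2$ and $\max|L_i-1|\to0$ in probability. Hence $\log L\Rightarrow N(-\kappa^2/2,\kappa^2)$ under $P$.

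For events $E_m$ and any $c>0$, we have $P(E_m)\le cQ(E_m)+E_P(1-cL)_+$. Taking $c=\exp(\kappa z_\gamma-\kappa^2/2)$ gives
$$\limsup Q(E_m)\le\gamma\quad\Longrightarrow\quad\limsup P(E_m)\le\Phi(\kappa-z_\gamma). \tag{A.4}$$

*False discoveries under $Q$.* Let $I_i$ indicate that $H_i=1$ and $h_i=-\xi_i$. Given $(H,\xi,X)$ and the procedure's randomization, the $I_i$ are independent. For $H_i=1$, the conditional mean of $I_i$ is $\tilde p_i=p(\xi_i)L_i^0/L_i$, where $L_i^0=\prod_j(1-a\xi_i\chi_{ij})$. Given $\xi_i$,
$$E_Q|\tilde p_i-p(\xi_i)|=p(\xi_i)E_P|L_i^0-L_i|\le Cp(\xi_i)\theta .$$
Bounding the conditional bias and variance separately, we obtain
$$E_Q\Big|\sum_{i\in\mathcal R}\{I_i-H_ip(\xi_i)\}\Big|\le Cm\bar p\theta+(m\bar p)^{1/2}.$$
Consequently, if $m\bar p\to\infty$, then
$$V=R-S+\sum_{i\in\mathcal R}H_ip(\xi_i)+o_Q(m\bar p). \tag{A.5}$$

*Proof of (i).* Take $\lambda>\lambda_0$ and $p=\min(p_\lambda,1-\delta)$, with $\delta$ so small that $\bar p>\alpha$. Let $0<\eta<\bar p-\alpha$ and $E_m=\{S\ge(1-\eta)m_1\}$. On $E_m$, the sum in (A.5) is at least $m_1\{\bar p-\eta+o_Q(1)\}$. So, outside an event of vanishing probability, $E_m$ implies $R>0$ and $V\ge R-S+\alpha m_1\ge\alpha R$. Validity gives $\limsup Q(E_m)\le\gamma$.

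By (2.1), $\int v^2dG\le\lambda\int p_\lambda(1-p_\lambda)\,dG$. Apply (A.4), and let $\eta\downarrow0$, $\lambda\downarrow\lambda_0$ and $\sigma^2J\to1$. This proves (2.2).

For constant $p$, (A.5) gives $V\ge pR-o_Q(mp)$. If $p>\alpha$, it follows that $\limsup Q(R\ge\eta m)\le\gamma$. Also
$$\mathrm{NDR}\le P(R\ge\eta m)+\eta/\pi_1+o(1). \tag{A.6}$$
Apply (A.4), and let $\eta\downarrow0$, $p\downarrow\alpha$ and $\sigma^2J\to1$. This proves (2.3).

*Proof of (ii).* Take any constant $p\in(0,1)$. Now $L\to1$ in probability, so the total variation distance between $P$ and $Q$ tends to zero. Therefore $\gamma+o(1)\ge E_Q(\mathrm{FDP})\ge pP(R\ge\eta m)-o(1)$. Let $p\uparrow1$ and use (A.6).

*Proof of (iii).* Take $p=m^{-1/2}$. By (A.3), $E_PL^2\le(1+C\theta^4/m)^m\to1$, so the total variation distance again tends to zero. On $\{R\ge\eta m\}$, (A.5) gives $V\ge\{\eta-o_Q(1)\}\sqrt m$. Hence $\limsup P(R\ge\eta m)\le\gamma$, and (A.6) completes the proof. ∎

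### A.3. Proof of Theorem 2.3

Condition on the means. Choose $l$ so that $h=2^{-l}\in(a/(2\omega),a/\omega]$. Let $\Pi$ be the $L^2$ projection onto the step functions used to define $\mathcal G_l$. Markov's inequality for the tails, and the formula for the variance within a cell, give
$$\|\sqrt f-\Pi\sqrt f\|_2^2\le\frac Kn+\frac1{2h}\int_{-h}^h\rho(u)\,du .$$
Normalizing $\Pi\sqrt f$ at most doubles its distance from $\sqrt f$. Let $t$ consist of a nearest element of $\mathcal G_l$ and the grid points nearest to the $\mu_i$. Lemma A.2 and (2.6) give
$$D^2(s,t)\le Cmn_0\{n^{-1}+\omega^{-\beta}\rho(a)\},\qquad\Delta(t)\le C\Big\{\frac{\omega n^{1/4}\log n}{a}+m\log\omega\Big\}\le Cm\omega .$$
If $f$ is supplied, the first bound still holds, and $\Delta(t)\le l+Cm\log\omega$. In that case $a\sqrt{mn}\ge\omega$ gives $l\le C\log(mn)$, while $n\rho(a)\ge1$ and (2.4) give $l\le C\log n$. To remove this term, assign the weights $1+2\log(1+|l-l_0|)$ to the levels in place of $l$, where $2^{-l_0}$ is the dyadic number nearest to $a_n^\circ$. **This modification is part of the definition of Step 1 when $f$ is supplied.** The weights remain summable to at most one, since $e^{-1}\sum_{z\in\mathbb Z}(1+|z|)^{-2}<1$. By (2.4), $1\le a/a_n^\circ\le C\{n\rho(a)\}^{1/\beta}$, so the weight of our level is at most $C\log\{n\rho(a)\}$.

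Since $n\rho(a)\ge\omega^3$, in both cases $\Delta(t)/(mn_0)\le C\rho(a)/\omega$. Put $\delta_i=\|\sqrt{\hat t_i}-\sqrt{s_i}\|_2$ and $\beta'=\min(\beta,1)$. Then (A.2) yields
$$\frac1m\sum_i\delta_i^2=O_P\{\omega^{-\beta'}\rho(a)\}.$$

Let $i_0$ minimize $\delta_i$, and put $o=\tilde\mu_{i_0}-\mu_{i_0}$. All the $\hat t_i$ are translates of one density. Translation invariance and the triangle inequality therefore give
$$\rho(\tilde\mu_i-\mu_i-o)\le(\delta_i+\delta_{i_0})^2\le4\delta_i^2 .$$
Call row $i$ *good* if $|\tilde\mu_i-\mu_i-o|\le\zeta^3a$. By Lemma A.2, the fraction of other rows is $O_P(\zeta^{-6}\omega^{-\beta'})=o_P(\zeta^4)$.

The remaining statements hold with probability tending to one. Good rows have $|\tilde\mu_i-o|\le2a$. Hence $|M-o|\le2a$ and $\hat a\le4a$.

Choose $x_0>0$ with $G\{|x|>x_0\}>0$. The good null rows and the good rows with $|\mu_i|>x_0a$ each make up a positive limiting fraction of all rows. In at least one of these groups, every $\tilde\mu_i$ is at distance at least $x_0a/4$ from $M$. Thus $\hat a\ge x_0a/4$.

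It follows that clipping affects no good row, and that every row has $|\check\mu_i|\le4a/\zeta$. Therefore
$$\frac1m\sum\check\mu_i=\frac1m\sum\mu_i+o-M+O(\zeta^3a).$$
The grand mean in Step 2 differs from $m^{-1}\sum\mu_i$ by $O_P\{(mn_0)^{-1/2}\}=O_P(a/\sqrt\omega)=o_P(\zeta^3a)$. Hence $|\hat\mu_i-\mu_i|\le C\zeta^3a$ for all good rows.

The selection threshold lies between $x_0\zeta a/4$ and $4\zeta a$. So $\mathcal A$ contains no good null row, and contains every good row with $|\mu_i|>5\zeta a$. Since $G\{0\}=0$, the proof is complete. ∎

### A.4. Proof of Theorem 2.2

*Proof of (i).* Fix a configuration and condition on the first $n_0$ columns. Put $q_i=(1-b_i\mu_i)^2$. With $\bar\epsilon_i$ and $e_2$ computed from the last $N$ errors in row $i$,
$$U_i-q_i=-2(1-b_i\mu_i)b_i\bar\epsilon_i+b_i^2e_2\Big/\binom N2. \tag{A.7}$$
Lemma A.1 gives
$$\|U_i-q_i\|_4\le C_K\big(\sqrt{q_i}\,|b_i|/\sqrt N+b_i^2/N\big)\le q_i/6+C_K'b_i^2/N .$$
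For large $m$, this is at most $q_i/6+\Lambda$. The event $\mathrm{FDP}\ge\alpha$ requires both (2.5) and at least $\alpha|\mathcal A|$ nulls in $\mathcal A$. Lemma A.4 now applies.

*Proof of (ii).* We have $a\ge cn^{-1/2}m^{-1/4}$. Thus $a\sqrt{mn}\ge cm^{1/4}$, and $ma\ge cn^{1/4}\log^{3/2}n$ when $m\ge n\log^2n$. So Theorem 2.3 applies. It remains to find the limiting probability of (2.5).

By Theorem 2.3, $|\mathcal A|/m\to\pi_1$ in probability. Also, the empirical law of $(\hat\mu_i/a,\mu_i/a)$ over $\mathcal A$ converges weakly, in probability, to the law of $(\xi_1,\xi_1)$. Since $p_{\hat\lambda}(\hat\mu_i)=p_{\hat\lambda/a^4}(\hat\mu_i/a)$, continuity and strict monotonicity give $\hat\lambda/a^4\to\lambda_0$ in probability.

By (2.1),
$$b_i^4=p_{\hat\lambda}(\hat\mu_i)\{1-p_{\hat\lambda}(\hat\mu_i)\}/\hat\lambda .$$
Hence the $ab_i$ and the $q_i$ are uniformly bounded with probability tending to one. Put $I=\Psi/\lambda_0=\alpha-\int p_{\lambda_0}^2dG>0$. We obtain
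$$\sum_{\mathcal A}(q_i-\alpha)=-m\pi_1I\{1+o_P(1)\},\qquad\sum_{\mathcal A}(ab_i)^4=\frac{m\pi_1I}{\lambda_0}\{1+o_P(1)\}. \tag{A.8}$$
Condition on the means and the first $n_0$ columns. On the event of boundedness, $\|U_i\|_4\le C\Lambda/\log m$ and $\Lambda/\log m\le C(1+\theta^{-2})$. The probability that any $U_i$ is clipped is therefore $O(\log^{-4}m)$, and we may replace $Y_i$ by $U_i-\alpha$.

Suppose that $\tau=\infty$. Then $\sum(U_i-q_i)$, $(\sum Y_i^2)^{1/2}$ and $\Lambda m^{7/16}$ are all $O_P\{\sqrt m(1+\theta^{-2})\}=o_P(m)$. By (A.8), (2.5) holds with probability tending to one.

Suppose that $\tau<\infty$, so that $\theta\to0$. By (A.7), (A.8) and $N/n\to1$, the conditional variance of $\sum U_i$ is
$$v_m^2=\sum_{\mathcal A}\Big\{\frac{4q_ib_i^2\sigma^2}N+\frac{2b_i^4\sigma^4}{N(N-1)}\Big\}=\frac{2m\pi_1I}{\lambda_0\theta^4}\{1+o_P(1)\}.$$
The fourth moment bound gives $\sum(U_i-q_i)/v_m\Rightarrow N(0,1)$ and $\sum Y_i^2/v_m^2\to1$ in probability. Moreover, $\Lambda m^{7/16}=o_P(v_m)$. Finally,
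$$-\frac1{v_m}\sum_{\mathcal A}(q_i-\alpha)\to\tau\sqrt{\pi_1\lambda_0I/2}=\tau\sqrt{\pi_1\Psi/2}$$
in probability. The probability of (2.5) thus tends to $\Phi(\tau\sqrt{\pi_1\Psi/2}-z_\gamma)$. ∎

### A.5. Proof of Theorem 2.4

Rows with means $ax$ and $ay$ have total variation distance at most $\{n\rho(a(x-y))\}^{1/2}$.

*Proof of (i).* Given the data, the $H_i$ are independent. By the preceding bound and Lemma A.2, $E|P(H_i=1\mid X)-\pi_1|\to0$. As in (A.5), it follows that $V=(1-\pi_1)R+o_P(m)$. Validity gives $\limsup P(R\ge\eta m)\le\gamma$, and (A.6) applies.

*Proof of (ii).* Consider the supremum of NDR over procedures whose FDTP is at most $\gamma$ at every configuration. It suffices to show that this supremum is at least $\Omega_m(\alpha')-o(1)$. We may therefore pass to subsequences and assume that $\Omega_m(\alpha')\to\Omega>0$. Let $\phi$ attain $\Omega_m(\alpha')$ up to $o(1)$, and fix a small $\varepsilon>0$. Lemma A.2 gives $\rho(a)\ge ca^2$, so $\theta$ is bounded.

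*Reserving some columns.* Round $\xi_1$ to a fixed finite grid, fine enough that the law of $H_1$ and the first row changes by at most $\varepsilon$ in total variation. This is possible by Lemma A.2. In the rounded model, the entries of the row are i.i.d. given a variable $Z$ that determines $H_1$ and takes a fixed number $J$ of values.

The mutual information between $Z$ and the first $r$ entries is at most $\log J$. It is also concave in $r$, because its increments
$$I(Z;X_{1,r+1})-I(X_{11},\dots,X_{1r};X_{1,r+1})$$
are non-increasing. Hence deleting the last $\lfloor\nu n\rfloor$ entries loses information at most $\nu\log J$. By Pinsker's inequality, for a small fixed $\nu>0$, the posterior probability of $H_1=1$ changes by at most $\varepsilon$ in mean.

Let $\phi'$ be the conditional expectation of $\phi$ given the retained entries, computed in the rounded model. In the original model,
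$$|E\phi'-E\phi|\le2\varepsilon,\qquad|E(H_1\phi')-E(H_1\phi)|\le3\varepsilon. \tag{A.9}$$
Put each row into $\mathcal A$ independently, with probability given by $\phi'$.

*Estimating the reciprocal of the effect.* Write $E_x$ for expectation at mean $ax$, where $|x|\le1$. For rational $y,z\in[-1,1]$, let
$$\varphi_{yz}=\varphi_{f(\cdot-ay),f(\cdot-az)},\qquad w_{yz}(x)=nE_x\varphi_{yz}(X_{11}).$$
By (A.1), Lemma A.2 and the Cauchy–Schwarz inequality, uniformly in $y,z,x,x'$,
$$nE_x\varphi_{yz}^2\le C,\qquad|w_{yz}(y)|\le C,\qquad|w_{yz}(x)-w_{yz}(x')|\le C|x-x'|^{\beta/2},$$
and $w_{yz}(z)-w_{yz}(y)\ge c(z-y)^2$. By the Arzelà–Ascoli theorem, all the $w_{yz}$ converge uniformly along a subsequence. Their limits separate the points of $[-1,1]$.

Since $G\{0\}=0$, we have $\int\{1-x^2/(x^2+\delta)\}^2dG\to0$ as $\delta\downarrow0$. The Stone–Weierstrass theorem therefore provides a polynomial $w$ in finitely many of the limits with $\int\{1-xw(x)\}^2dG<\varepsilon$.

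For a block $\mathcal B$ of columns, $(n/|\mathcal B|)\sum_{j\in\mathcal B}\varphi_{yz}(X_{1j})$ is unbiased for $w_{yz}(x)$. Its second moment is bounded when $|\mathcal B|\asymp n$. Substitute such sums into the polynomial, using a separate block for each factor, and clip the result at a large constant. This produces a uniformly bounded statistic $W$, using at most $\nu n/5$ columns, such that
$$\int(1-xE_xW)^2dG(x)\le2\varepsilon\quad\text{for large }m. \tag{A.10}$$

*The test.* Take four disjoint reserved blocks of $\lfloor\nu n/5\rfloor$ columns. From these compute two copies $W_i',W_i''$ of $W$ and two sample means $\bar X_i',\bar X_i''$. Put
$$U_i=\Big(1-\frac{W_i'\bar X_i'}a\Big)\Big(1-\frac{W_i''\bar X_i''}a\Big)+\varepsilon\frac{\bar X_i'\bar X_i''}{a^2},\qquad T^2=\frac{m^{3/4}}\theta .$$
Reject $\mathcal A$ if $\max_i|\bar X_i'|\le aT$ and $\sum_{\mathcal A}(U_i-\alpha)\le-\varepsilon m$. Otherwise reject nothing.

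At any configuration,
$$q_i=EU_i=(1-\mu_iEW_i'/a)^2+\varepsilon\mu_i^2/a^2,\qquad\operatorname{var}(U_i)\le C(\theta^{-4}+\mu_i^4/a^4).$$
In particular, $q_i\ge0$, and $q_i=1$ for a true null.

If some $|\mu_i|>2aT$, then rejection has probability at most $C/(\theta^2T^2)\to0$. Otherwise, $\operatorname{var}(U_i)\le C(\theta^{-4}+T^2q_i)$ for all $i$. Condition on $\mathcal A$, suppose that it contains at least $\alpha|\mathcal A|$ nulls, and put $q=\sum_{\mathcal A}q_i\ge\alpha|\mathcal A|$. Rejection then requires $\sum_{\mathcal A}U_i$ to fall below its mean by at least
$$\varepsilon m+q-\alpha|\mathcal A|\ge\varepsilon\max(m,q).$$
By Chebyshev's inequality, this has probability at most $C\{1/(m\theta^4)+T^2/m\}\to0$. Thus the FDTP tends to zero uniformly over configurations.

In the working model,
$$P\big(\max_i|\bar X_i'|>aT\big)\le\frac{Cm}{\theta^4T^4}=\frac C{\theta^2\sqrt m}\to0 .$$
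By (A.9), (A.10) and the variance bound,
$$\frac1m\sum_{\mathcal A}(U_i-\alpha)\le-(\alpha-\alpha')E\phi+10\varepsilon+o_P(1).$$
Since $E\phi\ge\pi_1\Omega-o(1)$, for small $\varepsilon$ the set $\mathcal A$ is rejected with probability tending to one. Hence $\liminf\mathrm{NDR}\ge\Omega-3\varepsilon/\pi_1$. As $\varepsilon$ is arbitrary, the proof is complete. ∎
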